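# A Short Proof of the Sharp Bound on the Average Number of Shadow Vertices in the Rotation-Symmetry-Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the average effort of the Simplex-Method on the linear programs

$$\text{maximize } v^Tx \quad\text{subject to}\quad a_1^Tx\le 1,\ \dots,\ a_m^Tx\le 1 \tag{1}$$

with $n$ variables and $m$ restrictions, where $m\ge n\ge 2$. The feasible polyhedron is called $X$. The data, together with an auxiliary vector $u$, follow Borgwardt's Rotation-Symmetry-Model (RSM):

$$a_1,\dots,a_m,u,v \text{ are independent and share a rotation-invariant law on } \mathbb R^n\setminus\{0\}. \tag{2}$$

Each of these vectors is the product of a length and an independent, uniformly distributed direction. So it avoids any given affine hyperplane almost surely, and we may assume nondegeneracy:

$$\begin{array}{l}\text{any } n \text{ of the vectors are linearly independent, and}\\ \text{at most } n \text{ restrictions are active at any point.}\end{array} \tag{3}$$

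Let $L=Span(u,v)$. We call a vertex of $X$ a **shadow vertex** if it maximizes $w^Tx$ on $X$ for some $w\in L\setminus\{0\}$. This includes every vertex that the orthogonal projection onto $L$ maps to a vertex of the image of $X$. Let $S$ be the number of shadow vertices. The *shadow-vertex-algorithm* moves the objective along a segment in $L$ and follows the optimal vertex, so its path has at most $S$ vertices. Borgwardt's *Dimension-By-Dimension-Algorithm* solves (1) completely by $n-1$ runs of this kind. Its total number of steps is denoted by $s_t$.

Borgwardt proved polynomial bounds for the expectations of these quantities in [1] and [2]. In [4] he obtained, for all RSM-distributions and all $m\ge n\ge2$,

$$E_{m,n}(S)\le \text{Const.}\; m^{\frac1{n-1}}\,n^2. \tag{4}$$

This order is attained by the uniform distribution on the sphere when $n$ is fixed and $m\to\infty$ (see [2]). In [3] he explained the ideas behind (4) and extended them to

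$$E_{m,n}(s_t)\le \text{Const.}\; m^{\frac1{n-1}}\,n^3. \tag{5}$$

The derivation in [4] fills sixty journal pages. It estimates the volume of a spherical sector from below, taking its curvature into account, and then analyzes quotients of multiple integrals. Simpler arguments are known for special distributions. Newman [9] treats the sphere for fixed $n$, losing logarithmic factors. The smoothed analysis of Dadush and Huiberts [6] covers Gaussian data. We know of no other proof of (4) for all RSM-distributions.

Our purpose is to prove (4) and (5) in full generality, both with Const. $=5$, by a short and self-contained argument. It needs no densities, no changes of variables in multiple integrals and no quotients of integrals. There are three main steps:

- The divergence theorem compares a cone with its sides (Section 3). It uses *signed* weights and needs no information about the shape of the cone.
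- An argument in the plane shows that these signed weights are large enough on average (Section 4).
- The resulting expectation counts optimal bases of (1) with one restriction deleted, which is easy (Section 5).

Several ingredients have earlier sources. From Borgwardt [2], [3] we take the summation over basic solutions, the spherical measures $V$ and $W$ with formula (10), and the plan of comparing shadow vertices with optimal vertices. The observation that projection preserves marginal distributions is also his. The count of violated restrictions in Lemma 4 is the sampling argument of Clarkson [5] and of Gärtner and Welzl [7]. The interplay of Lemmas 2 and 3 was suggested by Kelner and Spielman's comparison of perimeter and edge length [8]. We prove all that we use of these ideas.

## 2 Two Probabilities for a Single Restriction

Let $\Omega_n$ and $\omega_n$ be the unit ball and the unit sphere of $\mathbb R^n$. Let $\lambda_k$ be $k$-dimensional measure and $\kappa_k=\lambda_k(\Omega_k)$. We need the constant

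$$c_n:=\frac{\lambda_{n-1}(\omega_n)}{\kappa_{n-1}}=\frac{n\kappa_n}{\kappa_{n-1}}=2\sqrt\pi\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\le\sqrt{2\pi n}. \tag{6}$$

The inequality follows from the log-convexity of $\Gamma$, which gives $\Gamma(z+\frac12)^2\le z\,\Gamma(z)^2$.

Let $a=(a^1,\dots,a^n)^T$ be distributed like the $a_i$. For $r>0$ put

$$p(r):=P(r\,a^1>1),\qquad q(r):=P\Big(r\sqrt{(a^1)^2+(a^2)^2}>1\Big). \tag{7}$$

By rotation symmetry, $p(r)$ is the probability that a random restriction cuts off a given *point* of norm $r$. Likewise, $q(r)$ is the probability that it cuts off part of a given *circle* of radius $r$ about the origin. The function $p$ is continuous and nondecreasing, and $p(r)\to\frac12$ as $r\to\infty$.

**Lemma 1:** *For all $r,\delta>0$,*

$$q(r)\le \delta^{n-2}+\frac{c_n}{\delta}\,p(r). \tag{8}$$

*Proof.* Both $p$ and $q$ are averages over the length of $a$. So we may assume $a=s\theta$ with $s$ fixed and $\theta$ uniform on $\omega_n$. If $rs\le1$, then $q(r)=0$. Otherwise put $\rho=\sqrt{1-(rs)^{-2}}$.

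The cap $\{\theta^1>1/(rs)\}$ projects onto an $(n-1)$-dimensional ball of radius $\rho$. Projection does not increase area, so $p(r)\ge\rho^{n-1}/c_n$. Further,

$$q(r)=P\big((\theta^3)^2+\dots+(\theta^n)^2<\rho^2\big)=\rho^{n-2},$$

because for $n\ge3$ this sum of squares has the Beta distribution with parameters $\frac{n-2}2$ and $1$, while for $n=2$ it is zero. Finally, $\rho^{n-2}\le\delta^{n-2}$ if $\rho\le\delta$, and $\rho^{n-2}\le\rho^{n-1}/\delta$ otherwise. ∎

## 3 Spherical Measures of a Cone and Its Sides

Let $C$ be the convex cone generated by linearly independent vectors $a_1,\dots,a_n$. Let $C_i$ be its side generated by the $a_j$ with $j\ne i$. Let $\nu_i$ be the inner unit normal of that side, so that $a_j^T\nu_i=0$ for $j\neq i$ and $a_i^T\nu_i>0$. Define

$$V:=\frac{\lambda_n(C\cap\Omega_n)}{\kappa_n},\qquad W_i:=\frac{\lambda_{n-1}(C_i\cap\Omega_n)}{\kappa_{n-1}}. \tag{9}$$

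**Lemma 2:** *1) For a fixed cone $C$ as above,*

$$P(v\in C)=V,\qquad P(L\cap C\ne\{0\})=\sum_{i=1}^nW_i. \tag{10}$$

*2) For every unit vector $\xi$,*

$$\sum_{i=1}^nW_i\,\nu_i^T\xi\le c_nV. \tag{11}$$

*Proof.* 1) The first formula holds because the direction of $v$ is uniform. The plane $L$ almost surely cuts the hyperplane spanned by $C_i$ in a line, and this line is uniformly distributed in the hyperplane. Hence $L$ meets $C_i\setminus\{0\}$ with probability $2W_i$.

Almost surely $L$ meets the faces of $C$ of dimension at most $n-2$ only in the origin. Then $L\cap C$ is either $\{0\}$ or a planar sector whose two boundary rays lie in two different sides. So the expected number of sides met, which is $2\sum_i W_i$, equals $2P(L\cap C\neq\{0\})$.

2) By the divergence theorem, the constant field $\xi$ has total flux zero through the boundary of $C\cap\Omega_n$. Therefore

$$\kappa_{n-1}\sum_{i=1}^nW_i\,\nu_i^T\xi=\int_{C\cap\omega_n}z^T\xi\;d\lambda_{n-1}(z)\le \lambda_{n-1}(C\cap\omega_n)=n\kappa_nV. \qquad ∎$$

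We return to (1). For an $n$-element set $\Delta\subset\{1,\dots,m\}$, let $x_\Delta$ be the solution of $a_i^Tx=1$ $(i\in\Delta)$, and let $C_\Delta$ be the cone generated by these $a_i$. By (3) and the Lemma of Farkas, a feasible $x_\Delta$ maximizes $w^Tx$ on $X$ exactly if $w\in C_\Delta$. So $x_\Delta$ is a shadow vertex exactly if it satisfies the other $m-n$ restrictions and $L\cap C_\Delta\ne\{0\}$.

Given the $a_i$ with $i\in\Delta$, these two events are independent. All sets $\Delta$ behave alike, and (10) yields

$$E_{m,n}(S)=\binom mn\sum_{i=1}^nE\big[\,W_i\,(1-p(R))^{m-n}\big]. \tag{12}$$

Here $R=\|x_\Delta\|$, and $R$ and $W_i$ belong to $\Delta=\{1,\dots,n\}$.

The value (12) is also the expectation for every fixed plane $L$, because the joint law of the $a_i$ is rotation-invariant. Hence it is the expectation for every random plane independent of the $a_i$.

## 4 Comparison of Expectations along a Line

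To apply (11) to (12), we have to attach the weight $\nu_i^T\xi$ to $W_i$. We shall take $\xi=x_\Delta/R$. If all vectors except $a_i$ are fixed, then $W_i$ is fixed as well, and $x_\Delta$ varies on a fixed line. Thus the following lemma is what we need.

**Lemma 3:** *Let $\ell$ be a fixed line in $\mathbb R^n$ with $0\notin\ell$, and let $a$ be distributed like the $a_i$. Let $x$ be the point of $\ell$ with $a^Tx=1$, let $R=\|x\|$, and let $\nu$ be the unit direction of $\ell$ with $a^T\nu>0$. For an integer $M\ge1$ put $\varphi=q\cdot(1-p)^{M-1}$. Then*

$$E\big[(1-p(R))^M\big]\le 2^{-M}+\frac M2\,E\Big[\varphi(R)\,\frac{\nu^Tx}{R}\Big]. \tag{13}$$

*Proof.* Let $y$ be the point of $\ell$ nearest to the origin, and let $h=\|y\|$. For $r>h$, let $y_+$ and $y_-$ be the two points of $\ell$ of norm $r$. Each forms the same angle $\alpha(r)\in(0,\frac\pi2)$ with $y$. Up to a null set, $R\le r$ holds exactly if one of $y_+,y_-$ is cut off by the restriction and the other is not. We use this fact twice.

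*An unsigned count.* Let $b$ be the orthogonal projection of $a$ onto the plane through $0$ and $\ell$. With probability $q(r)$ we have $r\|b\|>1$. In that case the restriction cuts an arc off the circle of radius $r$ about $0$ in this plane, and otherwise it cuts off nothing. Given $\|b\|$, each of the two endpoints of this arc is uniformly distributed on the circle.

To separate $y_+$ from $y_-$, one of the endpoints must fall into the arc of angle $2\alpha(r)$ between them. Since $2\alpha/\pi\le\sin\alpha$ on $[0,\frac\pi2]$, we get

$$P(R\le r)\le q(r)\cdot2\cdot\frac{2\alpha(r)}{2\pi}\le q(r)\sin\alpha(r). \tag{14}$$

*A signed count.* Let $\varepsilon$ be the sign of $1-a^Ty$. Write $x=y+t\nu$. Then $t\,a^T\nu=1-a^Ty$, so $t$ has the sign $\varepsilon$. As $y$ is orthogonal to $\nu$,

$$\frac{\nu^Tx}{R}=\frac tR=\varepsilon\sin\alpha(R).$$

Moreover, almost surely

$$\varepsilon\,\mathbf 1\{R\le r\}=\mathbf 1\{a^Ty_+>1\}+\mathbf 1\{a^Ty_->1\}-2\cdot\mathbf 1\{a^Ty>1\}.$$

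Indeed, for $R>r$ the three indicators on the right agree, and for $R<r$ the first two add up to $1$. Taking expectations gives $E[\varepsilon\,\mathbf 1\{R\le r\}]=2p(r)-2p(h)$ for all $r>h$. So the finite signed measure $D\mapsto E[\varepsilon\,\mathbf 1\{R\in D\}]$ on $(h,\infty)$ is the Stieltjes measure $2\,dp$. Integrating the bounded function $\varphi\sin\alpha$ against it, we obtain

$$E\Big[\varphi(R)\,\frac{\nu^Tx}{R}\Big]=2\int_h^\infty\varphi(r)\sin\alpha(r)\,dp(r). \tag{15}$$

*Comparison.* Since $p$ is continuous with limit $\frac12$,

$$(1-p(R))^M=2^{-M}+M\int_R^\infty(1-p(r))^{M-1}\,dp(r).$$

By Fubini's theorem and (14),

$$\begin{aligned}E\big[(1-p(R))^M\big]&=2^{-M}+M\int_h^\infty P(R\le r)\,(1-p(r))^{M-1}\,dp(r)\\ &\le2^{-M}+M\int_h^\infty\varphi(r)\sin\alpha(r)\,dp(r).\end{aligned}$$

Now (15) gives (13). ∎

## 5 The Average Number of Shadow Vertices

In this section $R,V,W_i,\nu_i$ belong to $\Delta=\{1,\dots,n\}$, and $M=m-n$. Lemmas 2 and 3 will lead to two expectations that can be bounded by counting.

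**Lemma 4:** *If $M\ge1$, then*

$$M\binom mnE\big[V(1-p(R))^{M-1}\big]\le m,\qquad M\binom mnE\big[V\,p(R)\,(1-p(R))^{M-1}\big]\le n. \tag{16}$$

*Proof.* There are $M\binom mn$ pairs $(\Delta,j)$ with $|\Delta|=n$ and $j\notin\Delta$. Call such a pair *optimal* if $v\in C_\Delta$ and $x_\Delta$ satisfies all restrictions except possibly the $j$-th. By (10), the first expression in (16) is the expected number of optimal pairs. The second is the expected number of optimal pairs in which $x_\Delta$ violates restriction $j$.

For an optimal pair, $v$ lies in the interior of $C_\Delta$ by (3). So $x_\Delta$ is the unique optimum of (1) with restriction $j$ deleted, and $\Delta$ is its set of active restrictions. Hence each $j$ occurs in at most one optimal pair. This proves the first bound.

If an optimal pair exists at all, then the objective of (1) is bounded above. As $0\in X$, we can fix an optimum $x^*$ of (1). Suppose that $(\Delta,j)$ is optimal and that restriction $j$ is not active at $x^*$. Then $x^*$ stays optimal when this restriction is deleted. So $x_\Delta=x^*$, and $x_\Delta$ satisfies restriction $j$. A violation is therefore possible only for the at most $n$ indices $j$ active at $x^*$. This proves the second bound. ∎

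**Lemma 5:** *Let $A,B\ge0$ be constants with $q(r)\le A+B\,p(r)$ for all $r>0$. Then*

$$E_{m,n}(S)\le n+\frac{c_n}2\,(Am+Bn). \tag{17}$$

*Proof.* For $m=n$ we have $S\le1$. So let $M\ge1$, and put $\xi=x_\Delta/R$.

Fix $i\le n$ and condition on the $a_j$ with $j\le n$, $j\ne i$. They determine $W_i$ and the line $\{x\mid a_j^Tx=1 \text{ for all these } j\}$, which misses the origin. The restriction $a_i$ meets this line in $x_\Delta$, and $\nu_i$ is its unit direction with $a_i^T\nu_i>0$. Lemma 3 gives

$$E\big[W_i(1-p(R))^M\big]\le2^{-M}E[W_i]+\frac M2\,E\big[\varphi(R)\,W_i\,\nu_i^T\xi\big].$$

Changing the signs of the generators of $C_i$ produces $2^{n-1}$ identically distributed cones that tile a hyperplane. Hence $E[W_i]=2^{1-n}$. We sum over $i$ as in (12) and apply (11), noting that $\varphi\ge0$:

$$E_{m,n}(S)\le n\binom mn2^{1-m}+\frac{c_n}2\,M\binom mnE\big[V\,q(R)\,(1-p(R))^{M-1}\big].$$

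The first term is at most $n$, since $\binom mn\le2^{m-1}$. In the second we insert $q\le A+Bp$ and use (16). ∎

Lemma 1 with $\delta=m^{-\frac1{n-1}}$ supplies the constants

$$A=\frac1m\,m^{\frac1{n-1}},\qquad B=c_n\,m^{\frac1{n-1}}. \tag{18}$$

By (17) and (6),

$$E_{m,n}(S)\le n+\frac{c_n}2\,(1+nc_n)\,m^{\frac1{n-1}}\le\Big(n+\sqrt{\pi n/2}+\pi n^2\Big)\,m^{\frac1{n-1}}.$$

For $n\ge2$, both $n$ and $\sqrt{\pi n/2}$ are at most $n^2/2$. Since $1+\pi<5$, we have proved

**Theorem 1:**
*Let $m\ge n\ge2$. Under every RSM-distribution,*

$$E_{m,n}(S)\le5\,m^{\frac1{n-1}}\,n^2. \tag{19}$$

## 6 The Average Number of Steps over All Stages

Let $\Pi_k$ keep the first $k$ coordinates of a vector. Let $I_k$ be the program (1) in $\mathbb R^k$ with the data $\Pi_k(v),\Pi_k(a_1),\dots,\Pi_k(a_m)$, and let $X_k$ be its feasible polyhedron. Almost surely all these programs are nondegenerate. Borgwardt's method [2], [3] solves them in turn.

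**Dimension-By-Dimension-Algorithm**

1. Find an endpoint of the interval $X_1$ and solve $I_1$.
2. For $k=2,\dots,n$, append a zero coordinate to the optimal vertex of $I_{k-1}$. This gives a point on an edge of $X_k$. Move to a vertex of that edge. From there, solve $I_k$ by the shadow-vertex-algorithm with the plane $L_k=Span(e_k,\Pi_k(v))\subset\mathbb R^k$, where $e_k$ is the $k$-th unit vector.
3. Stop as soon as some $I_k$ turns out to be unbounded, since (1) is then unbounded too.

Let $S_k$ be the number of shadow vertices of $X_k$ with respect to $L_k$. It is defined whether or not stage $k$ is reached. We first check that $S_k$ controls the length of stage $k$.

At the optimum of $I_{k-1}$ we have $\Pi_{k-1}(v)=\sum_i\mu_i\Pi_{k-1}(a_i)$ with $\mu_i\ge0$, where $i$ runs over the $k-1$ active restrictions. These restrictions define the edge in step 2. That edge has a vertex, because $X_k$ contains no line when $m\ge k$. All points of the edge maximize the objective

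$$w=\sum_i\mu_i\Pi_k(a_i)\in\Pi_k(v)+\mathbb Re_k\subset L_k\setminus\{0\}.$$

As the objective moves from $w$ to $\Pi_k(v)$, it stays in $L_k\setminus\{0\}$, and each vertex is optimal on an interval of the way. So the stage visits only shadow vertices, each at most once. We allow one further step for detecting an unbounded edge, and two steps for the first stage. Then

$$s_t\le2+\sum_{k=2}^n(S_k+1). \tag{20}$$

The vectors $\Pi_k(a_i)$ are independent, identically distributed, almost surely nonzero and rotation-invariant in $\mathbb R^k$. They are also independent of $L_k$. By the remark after (12), Lemma 5 applies to $S_k$ with $k$ in place of $n$.

The functions $p$ and $q$ in (7) involve only the first two coordinates, so $\Pi_k$ does not change them. We may therefore keep the constants (18) from dimension $n$. With the same numerical estimates as before, we obtain for $2\le k\le n$

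$$E(S_k)\le k+\frac{c_k}2\,(1+kc_n)\,m^{\frac1{n-1}}\le5\,m^{\frac1{n-1}}\,k^{\frac32}\,n^{\frac12}. \tag{21}$$

The corresponding stage bound in [3] has $kn$ in place of $k^{3/2}n^{1/2}$. Inserting (21) into (20) gives

$$E_{m,n}(s_t)\le n+1+5(n-1)\,n^2\,m^{\frac1{n-1}}.$$

Since $n+1\le5n^2$, we arrive at

**Theorem 2:**
*Let $m\ge n\ge2$. Under every RSM-distribution, the number $s_t$ of steps in which the Dimension-By-Dimension-Algorithm finds an optimum of (1), or shows that there is none, satisfies*

$$E_{m,n}(s_t)\le5\,m^{\frac1{n-1}}\,n^3. \tag{22}$$
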